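# Tight Dynamic Regret Bounds for the Quantized Distributed Projection-free Algorithm Q-DOPFO

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the worst-case dynamic regret of Q-DOPFO, the quantized distributed online Frank–Wolfe algorithm of Zhang, Shi, Zhang, Lu and Yuan. The losses are convex, Lipschitz and smooth. The quantizers are unbiased and independent, keep the states feasible, and have nonincreasing resolutions. Consider $n$ agents, connectivity period $Q$, smallest weight $\zeta$, function variation at most $H$ and total resolution at most $E$. For every horizon $T$ and constant step size $\alpha$, the worst-case regret has order

$$
n\min\Big\{T,\ \frac{n^3Q}{\zeta^2}\,\alpha T+\sqrt{\frac{n^3Q}{\zeta^3}\,TE}+\frac{1+H+E/n}{\alpha}\Big\}.
$$

The upper bound holds for all $n\ge2$, and the lower bound for all $n$ above an absolute constant. Thus the gradient-variation term of the original bound can be deleted and its network factors reduced, but no further improvement is possible for this algorithm. The main examples are a self-sustained wave that keeps every agent away from the optimum, and a resonance that amplifies quantization noise.

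## I. INTRODUCTION

In distributed online optimization, a group of agents follows the minimizer of a changing global loss while each agent sees only its own part. Projection-free methods suit this task when linear minimization over the constraint set is much cheaper than projection [2]. Their distributed versions often feed the linear oracle with a tracked estimate of the global gradient [3].

For such a method, Zhang *et al.* [4] proved the dynamic regret bound $\mathcal O(\sqrt{T(1+H_T)}+D_T)$, where $H_T$ is the function variation and $D_T$ is the gradient variation. Zhang *et al.* [1] added random quantization, obtaining Q-DOPFO, and bounded its regret in terms of the network and the quantizer. They regard $D_T=o(T)$ as necessary for sublinear regret, and they prove no lower bound. For a single learner, Wan *et al.* [6] removed the gradient variation from the bound of [5]. Over a network, it was removed in [7] by a different algorithm, which restarts the tracker in every round and uses a growing number of oracle calls and exchanges per round.

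The network dependence of tracking has been studied more closely for gradient descent. Upper bounds are given in [8] for time-varying graphs and in [9] for a fixed symmetric matrix. Tian *et al.* [10] computed exact worst-case rates for strongly convex objectives. Closest to our noise example, Alghunaim *et al.* [11] used two agents and an eigenvalue near $-1$ to show that the mean-square effect of gradient noise can be cubic in the inverse spectral gap. Lower bounds on static regret under compression appear in [12]. These results do not determine the dynamic regret of a tracker coupled to a linear oracle.

This paper makes two contributions. First, we bound the regret of the unmodified Q-DOPFO without $D_T$ and with smaller network factors, for independent quantizers that keep the states feasible and have nonincreasing resolutions. Second, we construct examples that attain this bound for every constant step size, once $n$ exceeds an absolute constant. Table I compares the coefficients for a constant resolution $\epsilon$.

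**Table I.** Orders of the coefficients in the regret bound.

| Term | [1, Theorem 1] | This paper (tight) |
|---|---|---|
| $\alpha T$ | $n^7Q^2\zeta^{-2}$ | $n^4Q\zeta^{-2}$ |
| $\sqrt\epsilon\,T$ | $n^7Q^2\zeta^{-2}$ | $n^{5/2}Q^{1/2}\zeta^{-3/2}$ |
| $\epsilon T/\alpha$ | $n$ | $1$ |
| $(1+H_T)/\alpha$ | $n$ | $n$ |
| $D_T$ | $n^4Q\zeta^{-1}$ | $0$ |

Section II sets up the problem. Section III states the results and proves the upper bound. Section IV contains the examples, and Section V concludes. The lemmas are proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm. For a family of vectors $w_t=(w_{1,t},\dots,w_{n,t})$, its average is $\bar w_t$, and $Ww_t$ is the family with members $\sum_j[W]_{ij}w_{j,t}$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants $R,L,G$ below, and $a\asymp b$ if $a\lesssim b\lesssim a$. The imaginary unit is $\mathrm i$, and $\mathbb C$ is identified with $\mathbb R^2$.

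## II. PROBLEM FORMULATION

### A. The Optimization Problem

In round $t$, each of $n\ge2$ agents chooses a point $x_{i,t}\in X\subset\mathbb R^d$ and has a local loss $f_{i,t}$. The losses are fixed in advance. With $F_t=\sum_i f_{i,t}$, the dynamic regret of agent $j$ is

$$
\mathrm{Regret}^j(T)=\sum_{t=1}^T\Big(F_t(x_{j,t})-\min_XF_t\Big).
$$

The function variation is $H_T=\sum_{t<T}h_t$, where $h_t=\max_i\max_X|f_{i,t+1}-f_{i,t}|$. The gradient variation $D_T$ is defined in the same way from $\|\nabla f_{i,t+1}-\nabla f_{i,t}\|$.

### B. Random Quantizer

**Definition 1** ([1]). A random map $\mathbb Q_t$ is a quantizer of resolution $\epsilon_t$ if, for all $y\in\mathbb R^d$,

$$
\mathbb E\,\mathbb Q_t(y)=y,\qquad \mathbb E\|\mathbb Q_t(y)-y\|^2\le\epsilon_t\|y\|^2 .
$$

We write $E_T=\sum_{t\le T}\epsilon_t$ for the total resolution.

### C. Some Assumptions

**Assumption 1.** The weight matrices $W_t$ are doubly stochastic. Their diagonal entries and their other nonzero entries are at least $\zeta\in(0,1/2]$. For every $k\ge0$, the union of their graphs over the window $kQ+1,\dots,(k+1)Q$ is strongly connected.

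**Assumption 2.** The set $X$ is convex and compact, and $\|x\|\le R$ on $X$. On $X$, each $f_{i,t}$ is convex, and its gradient is $G$-Lipschitz with norm at most $L$. The constants $R,L,G$ are positive.

**Assumption 3.** Every call to a quantizer uses fresh independent randomness, the sequence $\epsilon_t$ is nonincreasing, and $\mathbb Q_t$ maps $X$ into $X$.

**Remark 1.** In [1], an infeasible quantized state is replaced by the exact state, and the proof there uses that the resulting error has mean zero. Under Assumption 3 no replacement occurs, so this property holds. Quantizers that trigger the replacement are outside the scope of this paper.

## III. THE ALGORITHM AND CONVERGENCE ANALYSIS

### A. Algorithm Q-DOPFO

Given $x_{i,1}\in X$, a step size $\alpha\in(0,1]$ and $s_0=g_0=0$, the algorithm of [1] runs

$$
\begin{aligned}
\hat x_{i,t}&=\textstyle\sum_j[W_t]_{ij}\,\mathbb Q_t(x_{j,t}),\\
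g_{i,t}&=\mathbb Q_t\big(\nabla f_{i,t}(\hat x_{i,t})\big),\\
s_t&=W_t(s_{t-1}+g_t-g_{t-1}),\\
v_{i,t}&\in\arg\min_{v\in X}\langle s_{i,t},v\rangle,\\
x_{i,t+1}&=(1-\alpha)\hat x_{i,t}+\alpha v_{i,t}.
\end{aligned}
$$

Fix $n,Q,\zeta,T,\alpha$ and $H,E\ge0$. Let $\mathcal R$ be the supremum of $\mathbb E\,\mathrm{Regret}^j(T)$ over all instances that satisfy Assumptions 1–3, $H_T\le H$ and $E_T\le E$. The supremum includes the dimension, the initial points, the tie-breaking rule of the oracle and the agent $j$.

Rescaling the variable and the losses does not change the behavior of the algorithm. We therefore take $R=L=G=1$ in the lemmas and in the proof of Theorem 1. These proofs do not require states and gradients to use the same quantizer.

### B. Main Convergence Results

Define

$$
\mu=\frac n\zeta,\qquad \nu=\frac{nQ}\zeta,\qquad \tau=\frac{n^2Q}\zeta,\qquad \Lambda=\mu\tau=\frac{n^3Q}{\zeta^2}.
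$$

Let $\Phi(t,r)=W_t\cdots W_r$, with $\Phi(t,t+1)=I$, and let $\Pi(t,r)=\Phi(t,r)-\frac1n\mathbf 1\mathbf 1^\top$.

**Lemma 1.** Under Assumption 1, for all $i$, $t$ and $1\le r\le t+1$,

$$
\sum_{l=1}^{t+1}\sum_j|\Pi_{ij}(t,l)|\le\frac\tau2,\qquad
\sum_{l=1}^{t+1}\sum_j\Pi_{ij}(t,l)^2\le\frac\nu2,\qquad
\sum_j|\Pi_{ij}(t,r)|\le\frac{\tau}{2(t-r+2)},\tag{1}
$$

$$
\sum_{l=1}^{t}\sum_j|\Phi_{ij}(t,l)-\Phi_{ij}(t,l+1)|\le\mu-1.\tag{2}
$$

Moreover, for all $j$ and $r$,

$$
\sum_{t\ge r}\sum_i|\Pi_{ij}(t,r)|\le\frac\tau2.\tag{3}
$$

The tracker is $s=\mathcal Tg$, where $\mathcal T$ is the linear map

$$
(\mathcal Tw)_t=\sum_{r=1}^t\Phi(t,r)(w_r-w_{r-1}),\qquad w_0=0 .
$$

It preserves averages, and it fixes every sequence whose members agree across agents.

**Lemma 2.** Let $N$ be a seminorm on random vectors, and put $a_r=\max_jN(w_{j,r})$. Under Assumption 1,

$$
N\big((\mathcal Tw)_{i,t}\big)\le\mu\max_{r\le t}a_r,\tag{4}
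$$

$$
N\big((\mathcal Tw)_{i,t}\big)\le\mu\max_{t/2\le r\le t}a_r+\frac\Lambda t\max_{r\le t}a_r,\tag{5}
$$

$$
\frac1n\sum_{t=1}^T\sum_iN\big((\mathcal Tw)_{i,t}-\bar w_t\big)\le\frac\tau2\sum_{r=1}^T\max_jN(w_{j,r}-w_{j,r-1}).\tag{6}
$$

Let $f_t=F_t/n$ and $e_{i,t}=\mathbb Q_t(x_{i,t})-x_{i,t}$. The average $m_t\in X$ of the points $\hat x_{i,t}$ satisfies

$$
m_{t+1}=(1-\alpha)m_t+\alpha\bar v_t+\bar e_{t+1}.\tag{7}
$$

Given the first $t$ rounds, $\bar e_{t+1}$ has mean zero and second moment at most $\epsilon_{t+1}/n$. The error of an oracle answer is

$$
\rho_{i,t}=\max_{v\in X}\langle\nabla f_t(m_t),v_{i,t}-v\rangle\in[0,2].
$$

**Lemma 3.** Under Assumptions 1–3 with $E_T\le E$, for $t\le T$,

$$
\mathbb E\|\hat x_{i,t}-m_t\|\le\tau/t+\alpha\tau+\sqrt{\nu E/t}.
$$

**Lemma 4.** Under Assumptions 1–3 with $H_T\le H$, $E_T\le E$ and $T\ge\Lambda$,

$$
\sum_{t=1}^T\mathbb E\bar\rho_t\lesssim\Lambda\alpha T+\sqrt{\Lambda T(1+H+E/\zeta)}.
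$$

Both theorems concern the quantity

$$
\mathcal B=n\min\Big\{T,\ \Lambda\alpha T+\sqrt{\Lambda TE/\zeta}+\frac{1+H+E/n}\alpha\Big\}.
$$

**Theorem 1.** Under Assumptions 1–3, $\mathcal R\lesssim\mathcal B$ for all $n\ge2$ and all $Q,\zeta,T,\alpha,H,E$.

*Proof.* The regret is at most $2nT$. Since $\Lambda\alpha T+1/\alpha\ge2\sqrt{\Lambda T}$, we may assume $T\ge\Lambda$.

Put $\Delta_t=f_t(m_t)-\min_Xf_t$. Smoothness and (7) give

$$
\mathbb Ef_t(m_{t+1})\le\mathbb Ef_t(m_t)+\alpha\,\mathbb E\langle\nabla f_t(m_t),\bar v_t-m_t\rangle+2\alpha^2+\frac{\epsilon_{t+1}}{2n}.
$$

By convexity, the inner product is at most $\bar\rho_t-\Delta_t$. Passing from $f_t$ to $f_{t+1}$ changes an optimality gap by at most $2h_t$. Hence

$$
\mathbb E\Delta_{t+1}\le(1-\alpha)\mathbb E\Delta_t+\alpha\,\mathbb E\bar\rho_t+2\alpha^2+\frac{\epsilon_{t+1}}{2n}+2h_t.\tag{8}
$$

Unrolling (8) from $\Delta_1\le2$ yields

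$$
\sum_{t=1}^T\mathbb E\Delta_t\le\frac{2+2H+E/(2n)}\alpha+2\alpha T+\sum_{t=1}^T\mathbb E\bar\rho_t .
$$

The gap of $x_{j,1}$ is at most $2$. For later rounds,

$$
f_{t+1}(x_{j,t+1})-\min_Xf_{t+1}\le\Delta_t+2h_t+2\alpha+\|\hat x_{j,t}-m_t\|.
$$

The last term is at most $2$, and $\min\{2,\tau/t\}\le\sqrt{2\tau/t}$. By Lemma 3, its expected sum is therefore $\lesssim\sqrt{\tau T}+\alpha\tau T+\sqrt{\nu TE}$. Now apply Lemma 4 and the inequality $\sqrt{\Lambda T(1+H)}\le\Lambda\alpha T+(1+H)/\alpha$, and multiply by $n$. $\square$

**Theorem 2.** There is an absolute constant $n_0$ such that, under Assumptions 1–3, $\mathcal R\gtrsim\mathcal B$ for all $n\ge n_0$ and all $Q,\zeta,T,\alpha,H,E$.

Theorem 2 is proved in Section IV. Together, the theorems show what any tuning of the constant step size can achieve.

**Corollary 1.** Under Assumptions 1–3 and for $n\ge n_0$,

$$
\inf_{0<\alpha\le1}\mathcal R\asymp n\min\Big\{T,\ \sqrt{\Lambda T(1+H+E/\zeta)}\Big\}.
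$$

*Proof.* The two terms of $\mathcal B$ that contain $\alpha$ have sum at least $2\sqrt{\Lambda T(1+H+E/n)}$, with equality at $\alpha^2=(1+H+E/n)/(\Lambda T)$. If this value exceeds $1$, both sides have order $nT$. Finally, $E/n\le E/\zeta$. $\square$

**Corollary 2.** Fix $n\ge n_0$, $Q$, $\zeta$, positive numbers $\kappa_1,\kappa_2,\xi$, and $\gamma\in(0,1)$. Let $\epsilon_t=\kappa_1t^{-\xi}$ and $\alpha=\kappa_2T^{-\gamma}$. As $T\to\infty$, the worst-case regret under Assumptions 1–3 and $H_T\le H$ is

$$
\Theta\big(\min\{T,\ T^{1-\gamma}+T^\gamma(1+H+E_T)\}\big).
$$

Here $E_T$ has order $T^{1-\xi}$, $\ln T$ or $1$ according as $\xi<1$, $\xi=1$ or $\xi>1$, and the constants may depend on the fixed parameters.

*Proof.* The upper bound follows from Theorem 1 and $\sqrt{TE_T}\le\alpha T+E_T/\alpha$. For the lower bound, use Propositions 1, 2 and 4 below. The sum $\sum_t\min\{\epsilon_t,n\alpha\}$ in Proposition 4 is at least $T\min\{\kappa_1T^{-\xi},n\alpha\}$, which settles $\xi<1$. For $\xi=1$, the terms with $t\ge\kappa_1/(n\alpha)$ contribute $\Omega(\ln T)$. For $\xi>1$, Propositions 1 and 2 suffice. $\square$

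**Remark 2.** All three cases of [1, Corollary 1], including the logarithm, thus become tight once $D_T$ is deleted. The deletion can matter greatly. On the unit $\ell_1$ ball in dimension $T^2$, the losses $(-1)^t\langle\mathbf 1,x\rangle/T$ have $H_T\le2$ and $D_T=2(T-1)$. With $\alpha=T^{-1/2}$ and bounded $E_T$, the bound of [1] is linear in $T$, whereas Theorem 1 gives $\mathcal O(\sqrt T)$.

**Remark 3.** Theorem 2 concerns Q-DOPFO, and its extra factor $\mu$ over the mixing time $\tau$ comes from tracking. To see this, take exact communication and a common initial point. Let the agents repeat the following cycle, with $K=\lceil\tau\rceil\lceil\log_2T\rceil$: average the states for $K$ rounds, average one fresh gradient each for $K$ rounds, and take one Frank–Wolfe step.

By (1), every $\lceil\tau\rceil$ rounds halve the largest deviation from the mean, so both averaging errors are $O(1/T)$. All decisions lie within $O(\alpha+1/T)$ of their mean. Applying (8) once per cycle gives regret $\lesssim n(\alpha T+K(1+H)/\alpha)$. After tuning, this has $\tau\log T$ where Corollary 1 has $\mu\tau$.

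## IV. WORST-CASE EXAMPLES

In each example, the radius, the gradient norm and the smoothness are bounded by absolute constants. Rescaling gives any prescribed $R,L,G$.

For an integer $1\le q\le Q$ and $a\in[\zeta,1/2]$, define the network $\mathrm{Ring}(q,a)$ as follows. Let $P$ be the cyclic shift, $(Pw)_j=w_{j+1}$. In the *active* rounds $t=1,q+1,2q+1,\dots$, put $W_t=W=aI+(1-a)P$. In all other rounds, put $W_t=I$. This network satisfies Assumption 1.

Let $\vartheta_0\le1$ be a sufficiently small absolute constant, and let $n_0\ge2\pi/\vartheta_0$ be a sufficiently large one. Take an integer $k\ge1$ with $\vartheta=2\pi k/n\le\vartheta_0$, and let $\omega=e^{\mathrm i\vartheta}$. Then $(\omega^j)_j$ is an eigenvector of $W$ with eigenvalue

$$
\lambda=a+(1-a)\omega=(1-\delta)e^{\mathrm i\phi}.
$$

Since $1-|\lambda|^2=4a(1-a)\sin^2(\vartheta/2)$ and $a\le1/2$,

$$
\delta\asymp a\vartheta^2,\qquad \vartheta/2\le\phi\le\vartheta,\qquad|\lambda-1|\asymp\vartheta.\tag{9}
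$$

### A. Switching Linear Losses

**Proposition 1.** Some instance with exact communication and $H_T\le H$ has regret $\gtrsim n\min\{T,(1+H)/\alpha\}$.

*Proof.* Let $X=[-1,1]$. All agents start at $0$ and have the loss $\sigma_tx$, where $\sigma_t=\pm1$. They keep a common state $x_t$, and every tracker equals $\sigma_t$. While the sign is constant, the gap $1+\sigma_tx_t$ is multiplied by $1-\alpha$ in each round.

Use $1+\lfloor H/2\rfloor$ blocks of $\lceil1/(2\alpha)\rceil$ rounds, truncated at $T$, and keep the last sign afterwards. At the start of each block, choose the sign so that $\sigma_tx_t\ge0$. The run is deterministic, so the signs can be fixed in advance. The gap is at least $1/2$ throughout each block, and each switch adds $2$ to $H_T$. $\square$

### B. A Self-Sustained Wave

**Proposition 2.** For $n\ge n_0$, some instance with exact communication and time-invariant losses has regret $\gtrsim nT\min\{1,\Lambda\alpha\}$ for every agent.

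*Proof.* *Step 1: large steps.* Suppose $\alpha>\vartheta_0^3/32$. Take $X=[-1,1]$, the common loss $x^2/2$ and the common initial point $1$, and let the oracle return endpoints. Then $x_{t+1}-(1-\alpha)x_t=\pm\alpha$, so $|x_t|+|x_{t+1}|\ge\alpha$. The regret is $\gtrsim nT$.

*Step 2: choice of the ring.* Now let $\alpha\le\vartheta_0^3/32$, and put $\Lambda'=q/(a^2\vartheta^3)$. At $(q,a,k)=(Q,\zeta,1)$, we have $\Lambda'=\Lambda/(2\pi)^3$. At $(1,1/2,\lfloor n\vartheta_0/(2\pi)\rfloor)$, we have $\alpha\Lambda'\le1$.

Move from the first triple to the second by decreasing $q$ by one, doubling $a$ (capped at $1/2$), or increasing $k$ by one. Each move divides $\Lambda'$ by at most $8$. The first triple with $\alpha\Lambda'\le1$ therefore satisfies $\alpha\Lambda'\asymp\min\{1,\Lambda\alpha\}$. Fix this triple, and set

$$
\beta=1-(1-\alpha)^q,\qquad A=\beta\phi/\delta^2 .
$$

As $\alpha q\le a^2\vartheta^3\le1$, we have $\beta\asymp\alpha q$. By (9),

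$$
A\asymp\min\{1,\Lambda\alpha\},\qquad\beta/\delta=O(\vartheta),\qquad\beta/A=O(\vartheta^3).\tag{10}
$$

*Step 3: the instance.* Take the cone and losses

$$
X=\{(z,y)\in\mathbb C\times\mathbb R:\ y\ge0,\ |z|+y\le1\},\qquad
f_j(z,y)=\tfrac12|z|^2+\langle c\,\omega^j,z\rangle-by,
$$

where $b>0$ and $c\in\mathbb C$ are chosen below. Since $\sum_j\omega^j=0$, the average loss is $\frac12|z|^2-by$. Its minimum is $-b$, attained at the apex, so every point of the base $y=0$ has gap at least $b$.

Every tracker has the form $(s,-b)$. If $|s|>b$, the unique oracle answer is $(-s/|s|,0)$. It suffices to find a trajectory that starts in the base and always has $|s|>b$.

Suppose that, in an active round, the $z$-components of $\hat x_j$ and $s_j$ are $\omega^jZ_0$ and $\omega^jS_0$. As long as the trackers exceed $b$ in modulus, the period is described by

$$
S_l=S_0+Z_l-Z_0,\qquad U_l=-S_l/|S_l|,\qquad Z_{l+1}=(1-\alpha)Z_l+\alpha U_l\qquad(0\le l<q).\tag{11}
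$$

Thus $Z_q=(1-\beta)Z_0+\beta U$, where $U$ is a convex combination of the $U_l$. In the next active round, the amplitudes are

$$
Z_0'=\lambda Z_q,\qquad S_0'=\lambda(S_0+Z_0'-Z_0).\tag{12}
$$

These equations commute with rotations. We seek $\chi$ with $|\chi|=1$ and $(Z_0',S_0')=\chi(Z_0,S_0)$. This holds if

$$
Z_0=\frac{\chi-\lambda}{\lambda(\chi-1)}\,S_0,\tag{13}
$$

$$
S_0=\frac{\beta\lambda^2(\chi-1)}{(\chi-\lambda)\big(\chi-(1-\beta)\lambda\big)}\,U.\tag{14}
$$

*Step 4: an exact solution.* For $(p,u)\in[\frac1{10},1]\times[\frac12,2]$, put $S_0=pA$ and $\chi=e^{\mathrm i(\phi-\delta u)}$. Define $Z_0$ by (13) and $U$ by (11). Uniformly on this rectangle, (9) and (10) give

$$
\lambda=1+O(\vartheta),\qquad\chi-1=\mathrm i\phi\,(1+O(\vartheta)),
$$

and both $\chi-\lambda$ and $\chi-(1-\beta)\lambda$ have the form $\delta(1-\mathrm iu)(1+O(\vartheta))$.

In particular, $|Z_0|=O(\beta/\delta)=O(\vartheta)$, so $|Z_0|\le|\lambda|$ for small $\vartheta_0$. Induction in (11) gives $|S_l-S_0|=|Z_l-Z_0|\le2\beta=O(\vartheta^3)S_0$. Hence $|S_l|>S_0/2$, the number $U$ is continuous in $(p,u)$, and $U=-1+O(\vartheta^3)$.

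After division by $A$, equation (14) reads $p=M(p,u)$, where $M$ is continuous and

$$
M(p,u)=\frac{-\mathrm i}{(1-\mathrm iu)^2}+O(\vartheta)=\frac{2u+\mathrm i(u^2-1)}{(1+u^2)^2}+O(\vartheta).
$$

The leading term has real part in $[4/25,2/3]$. Its imaginary part is $-12/25$ at $u=1/2$ and $3/25$ at $u=2$. For small $\vartheta_0$, it follows that:

- $p-\operatorname{Re}M$ is negative on the side $p=1/10$ and positive on the side $p=1$;
- $\operatorname{Im}M$ is negative on the side $u=1/2$ and positive on the side $u=2$.

The Poincaré–Miranda theorem [16] states that two continuous functions with these signs on the sides of a rectangle have a common zero. This zero solves (13) and (14) exactly.

*Step 5: initialization.* Let $x_{j,1}=(\omega^jZ_0/\lambda,0)\in X$, $c=S_0/\lambda-Z_0$ and $b=S_0/2$. By (10), $b$ and $c$ are bounded by absolute constants. The amplitudes in round 1 are $Z_0$ and $S_0$, and each period multiplies them by $\chi$. All trackers therefore stay above $b$ in modulus, and no agent ever leaves the base. The regret is at least $nTb\ge nTA/20$. $\square$

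**Remark 4.** The wave also occurs with symmetric weights. Take $n$ even, $n\ge2n_0$, and agents $\mathsf A_j,\mathsf B_j$ indexed modulo $n/2$. In round $t$, let $\mathsf A_j$ average with $\mathsf B_{j+t}$, so that $Q=2$ and $\zeta=1/2$. Give $\mathsf A_j$ the loss $|z|^2+\langle c\,\omega^j,z\rangle-by$ and $\mathsf B_j$ the loss $-by$.

Matched agents leave a round with equal states and trackers, and the previous partner of $\mathsf B_{j+t}$ was $\mathsf A_{j+1}$. The $\mathsf A$-agents therefore obey (11) and (12) for $\mathrm{Ring}(1,1/2)$ on $n/2$ nodes, except that $S_0'=\lambda S_0+Z_0'-Z_0$. This removes one factor $\lambda=1+O(\vartheta)$ from each of (13) and (14), so Step 4 still applies. Starting $\mathsf A_j$ and $\mathsf B_{j+1}$ at $(\omega^jZ_0,0)$, with $c=2(S_0-Z_0)$, gives regret $\gtrsim nT\min\{1,n^3\alpha\}$.

### C. Amplified Quantization Noise

**Proposition 3.** There is an absolute constant $c_0>0$ with the following property. Let $n\ge n_0$, $T\ge\Lambda$, $0<\epsilon\le\zeta/\Lambda$ and $\Sigma=\sqrt{\Lambda\epsilon/\zeta}$. If $\Lambda\alpha\le c_0\Sigma$, then some instance with constant resolution $\epsilon$, one common time-invariant loss and a common initial point has expected regret $\gtrsim n\Sigma T$.

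*Proof.* *Step 1: the instance.* Use $\mathrm{Ring}(Q,\zeta)$, the initial point $(0,0,1)$, and

$$
X=\{(z,y,1):\ 0\le y\le1,\ |z|\le2-y\}\subset\mathbb R^3,\qquad f_j=\tfrac12z^2-by,
$$

where $b\in(0,1]$ is chosen below. At points of $X$ with $|z|\le1/2$, the quantizer adds $\pm\sqrt\epsilon$ to $z$ with equal probabilities. Elsewhere it is the identity. Since $\epsilon\le1/4$ and $\|x\|\ge1$ on $X$, this satisfies Definition 1 and Assumption 3. Gradients lie outside $X$ and are not altered.

The gap at $(z,y,1)$ is $z^2/2+b(1-y)$. Write $s_{j,t}$ and $e_{j,t}$ for the $z$-components of the tracker and the quantization error. If $|s_{j,t}|>b$, the oracle answer has $y=0$. All agents use the same tie-breaking rule, so the law of the process is invariant under cyclic shifts.

Let $\pi_r=\Pr(|z_{j,r}|\le1/2)$. If $\sum_{r\le T}(1-\pi_r)\ge T/8$, the expected regret is at least $nT/64$, which suffices because $\Sigma\le1$. Assume from now on that the sum is smaller than $T/8$.

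*Step 2: separating noise from feedback.* We have $s=\mathcal T\hat z$ and

$$
\hat z_t=\sum_{r\le t}\Phi(t,r)(e_r+d_r),
$$

where $d_r$ is the preceding Frank–Wolfe displacement, $d_1=0$ and $|d_{j,r}|\le4\alpha$. Put $j'=j+\lfloor n/2\rfloor$, and let $Y_{j,t}$ be the contribution of the errors $e_r$ to $s_{j,t}-s_{j',t}$.

By (1), the contribution of the $d_r$ to $\hat z_t$ deviates from its network average by at most $2\alpha\tau$. The average passes through $\mathcal T$ unchanged and cancels in the difference. Thus (4) gives, on every sample path,

$$
|s_{j,t}-s_{j',t}-Y_{j,t}|\le4\Lambda\alpha.\tag{15}
$$

If $[r,t]$ contains $l$ active rounds, then $e_r$ contributes $W^le_r$ to $\hat z_t$. By induction on $l$, it contributes $W^l\big(I+l(W-I)\big)e_r$ to $s_t$. Let $V_{t,r}$ be the squared norm of a row of the circulant matrix

$$
(I-P^{\lfloor n/2\rfloor})\,W^l\big(I+l(W-I)\big).
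$$

The errors are orthogonal, so $\mathbb EY_{j,t}^2=\epsilon\sum_rV_{t,r}\pi_r$.

*Step 3: the fourth moment.* Consider the same linear map with independent random signs as inputs. Applying (1), and then (4) with the $L^2$ norm, gives $\sum_rV_{t,r}\le2\mu^2\nu=2\Lambda/\zeta$.

A martingale that starts at zero and has conditionally symmetric increments bounded by numbers $a_l$ has fourth moment at most $3(\sum_la_l^2)^2$. This follows by expanding one increment at a time. Ordering the actual errors by round and then by agent, we obtain

$$
\mathbb EY_{j,t}^4\le12\Sigma^4.
$$

*Step 4: the second moment.* Use the mode $\vartheta=2\pi/n$, and put $K=Q\lceil1/\delta\rceil\asymp\tau$. If $K\le t-r<2K$, then $\lceil1/\delta\rceil\le l\le2\lceil1/\delta\rceil$. For $n\ge n_0$, (9) gives

$$
|\lambda|^l\gtrsim1,\qquad|1+l(\lambda-1)|\gtrsim\mu,\qquad|1-\omega^{\lfloor n/2\rfloor}|\ge1.
$$

The squared row norm of a circulant matrix is the mean squared modulus of its eigenvalues. Hence $V_{t,r}\gtrsim\mu^2/n$ for these $r$. Therefore, for $t\ge2K$,

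$$
\mathbb EY_{j,t}^2\gtrsim\Sigma^2\tilde\pi_t,\qquad\text{where }\tilde\pi_t=\frac1K\sum_{r=t-2K+1}^{t-K}\pi_r .
$$

For large $n_0$, we have $T\ge\Lambda\ge8K$. Also, $\sum_{t=2K}^T(1-\tilde\pi_t)<T/8$. So at least $T/2$ rounds in $[2K,T]$ have $\tilde\pi_t\ge1/2$. Call these rounds good.

*Step 5: the regret.* The Paley–Zygmund inequality states that

$$
\Pr\big(Y^2\ge\tfrac12\mathbb EY^2\big)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}.
$$

In each good round it gives $\Pr(|Y_{j,t}|\ge c_1\Sigma)\ge c_2$, where $c_1,c_2\in(0,1]$ are absolute constants that do not depend on $b$.

Set $b=c_1\Sigma/8$ and $c_0=c_1/8$. On this event, (15) yields $|s_{j,t}-s_{j',t}|\ge4b$. By symmetry, $\Pr(|s_{j,t}|>b)\ge c_2/2$.

Let $u_t=\mathbb E(1-y_{j,t})$, and let $o_t$ be the same expectation for the oracle answer $v_{j,t}$. Then $o_t\ge c_2/2$ in good rounds. Symmetry also gives $u_{t+1}=(1-\alpha)u_t+\alpha o_t$. Since $u_1=1\ge u_{T+1}$, summation yields $\sum_tu_t\ge\sum_to_t\ge c_2T/4$. The expected regret is at least $nb\,c_2T/4$. $\square$

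### D. Drift of the Network Average

The last example uses the standard hard instance for Frank–Wolfe methods [15]. Its recursion is analogous to that for genetic drift with mutation [17].

**Proposition 4.** Let $n\alpha\le1$. For every admissible network and resolution sequence, there is an instance with a time-invariant loss in which some agent has expected regret at least

$$
\frac1{20\alpha}\sum_{t=1}^T\min\{\epsilon_t,n\alpha\}.
$$

*Proof.* Put $\epsilon_t'=\min\{\epsilon_t,n\alpha\}\le1$. Let $X$ consist of the points $(x,1)$ with $x$ in the probability simplex of $\mathbb R^d$. All agents have the loss $\|x\|^2/2$ and start at the same vertex.

On $X$, the quantizer picks a random vertex $u$ with mean $x$ and replaces $x$ by $x+\sqrt{\epsilon_t'}\,(u-x)$. Elsewhere it is the identity. It is unbiased and feasible, and its variance is $\epsilon_t'(1-\|x\|^2)\le\epsilon_t\|(x,1)\|^2$.

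Let $a_t=\mathbb E\|\bar x_t\|^2$ and $b_t=\frac1n\sum_i\mathbb E\|x_{i,t}\|^2\ge a_t$. Coordinatewise, $\bar x_{t+1}\ge(1-\alpha)(\bar x_t+\bar e_t)\ge0$. Since $\alpha\le1/2$,

$$
a_{t+1}\ge(1-\alpha)^2\Big(a_t+\frac{\epsilon_t'(1-b_t)}n\Big)\ge a_t-\frac94\alpha b_t+\frac{\epsilon_t'}{4n}.
$$

Summing and using $a_{T+1}\le1=a_1$ gives $\sum_tb_t\ge\sum_t\epsilon_t'/(9n\alpha)$. The expected regret, averaged over the agents, equals $\frac n2(\sum_tb_t-T/d)$. A sufficiently large $d$ gives the claim. $\square$

### E. Proof of Theorem 2

Propositions 1 and 2 give

$$
\mathcal R\gtrsim n\min\{T,\ \Lambda\alpha T+(1+H)/\alpha\}.
$$

If $T<\Lambda$ or $\Lambda\alpha>1$, this already has order $nT$. If $E=0$, it is the claim. Assume therefore that $T\ge\Lambda$, $\Lambda\alpha\le1$ and $E>0$.

Proposition 4 with $\epsilon_t=E/T$ gives $\mathcal R\gtrsim n\min\{T,E/(n\alpha)\}$. Next take $\epsilon=\min\{E/T,\zeta/\Lambda\}$, so that $\Sigma T=\min\{T,\sqrt{\Lambda TE/\zeta}\}$. We have $\mathcal R\gtrsim n\Sigma T$, by Proposition 3 if $\Lambda\alpha\le c_0\Sigma$ and by Proposition 2 otherwise. The largest of these lower bounds is $\gtrsim\mathcal B$. $\square$

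## V. CONCLUSIONS

Under Assumptions 1–3 and for $n\ge n_0$, the worst-case dynamic regret of Q-DOPFO has been determined up to constant factors, jointly in the network parameters, the horizon, the constant step size, the function variation and the total resolution. Gradient variation is not needed in the bound. Tracking multiplies the mixing time by $n/\zeta$, and a constant resolution of order $\zeta^3/(n^3Q)$ already permits regret of order $nT$ at every constant step size. Whether a time-varying step size can avoid these factors remains open.

## APPENDIX

### A. Proof of Lemma 1

The argument combines the cut argument of [13] with sorted partial sums, as used in [14].

Let $p_0$ be a standard basis vector and let $p_k=A_kp_{k-1}$. To study a row of $\Phi(t,\cdot)$, take $A_k=W_{t-k+1}^\top$. To study a column of $\Phi(\cdot,r)$, take $A_k=W_{r+k-1}$. In both cases, after fewer than $Q$ initial factors, the remaining factors split into complete windows.

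Let $L_l(p)$ be the sum of the $l$ largest entries of $p$, and let $\Psi=\sum_{l=1}^{n-1}L_l$. For a probability vector, $l/n\le L_l\le1$. Hence $\Psi(p_k)$ can decrease by at most $(n-1)/2$ in total.

Write $p=(\min p)\mathbf 1+\sum_{l<n}c_l\mathbf 1_{S_l}$, where the nested sets $S_l$ index the $l$ largest entries and $c_l\ge0$. Then $\sum_lc_l=\operatorname{osc}p:=\max p-\min p$, and

$$
L_l(p)=l\min p+\sum_{l'}c_{l'}\min\{l,l'\}.
$$

For doubly stochastic $A$, we have $L_l(A\mathbf 1_{S_{l'}})\le\min\{l,l'\}$. Sublinearity of $L_l$ therefore gives

$$
L_l(p)-L_l(Ap)\ge c_l\big(l-L_l(A\mathbf 1_{S_l})\big)\ge0.\tag{16}
$$

*One factor.* Let $|S|=l$ and $y=A_k\mathbf 1_S$. The entries of $y$ lie in $[0,1]$ and sum to $l$. Thus $l-L_l(y)$ equals both the sum of $1-y_i$ over the $l$ largest entries and the sum of the other entries. Consequently,

$$
2\big(l-L_l(y)\big)\ge\sum_i\min\{y_i,1-y_i\}\ge\zeta\|y-\mathbf 1_S\|_1 .
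$$

The last step uses $y_i\ge\zeta$ on $S$ and $1-y_i\ge\zeta$ outside $S$. Summing (16) over $l$ and using the triangle inequality gives

$$
\Psi(p_{k-1})-\Psi(p_k)\ge\tfrac\zeta2\|p_k-p_{k-1}\|_1 .
$$

The total movement is therefore at most $(n-1)/\zeta\le\mu-1$, which proves (2).

*One window.* Some factor in the window has a nonzero entry across the cut $(S,S^c)$. Let $B$ be the first such factor. The earlier ones fix $\mathbf 1_S$. By double stochasticity, $B$ has nonzero entries across the cut in both directions. Hence $B\mathbf 1_S$ has at least $l+1$ entries that are at least $\zeta$, and $L_l(B\mathbf 1_S)\le l-\zeta$. Later factors cannot increase $L_l$.

Applying (16) to the product over the window shows that $\Psi$ drops by at least $\zeta$ times the oscillation at the start of the window. The oscillation is nonincreasing and at most $1$, so

$$
\sum_{k\ge0}\operatorname{osc}p_k\le Q+\frac{Q(n-1)}{2\zeta}\le\frac\nu2 .
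$$

For a probability vector, $\|p-\mathbf 1/n\|_1\le n\operatorname{osc}p$ and $\|p-\mathbf 1/n\|^2\le\max p-1/n\le\operatorname{osc}p$. This proves (3) and the first two bounds in (1). The third follows because $\|p_k-\mathbf 1/n\|_1$ is nonincreasing. $\square$

### B. Proof of Lemma 2

Summation by parts gives

$$
(\mathcal Tw)_t=w_t+\sum_{r=1}^t\big(\Phi(t,r)-\Phi(t,r+1)\big)w_r,
$$

so (4) follows from (2).

For (5), put $r_0=\lceil t/2\rceil$. Write $w=w'+w''$, where $w'$ agrees with $w$ before round $r_0$ and vanishes from then on. Apply (4) to $w''$. The family $(\mathcal Tw')_{r_0}$ has average zero, and $w'$ has no later increments. Hence $(\mathcal Tw')_t=\Pi(t,r_0+1)(\mathcal Tw')_{r_0}$. By (1), the absolute row sums of this matrix are at most $\tau/t$. Applying (4) in round $r_0$ gives the second term of (5).

Finally, $(\mathcal Tw)_{i,t}-\bar w_t=\sum_{r\le t}\sum_j\Pi_{ij}(t,r)(w_{j,r}-w_{j,r-1})$. Summing over $i$ and $t$ and using (3) gives (6). $\square$

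### C. Proof of Lemma 3

Monotonicity gives $\epsilon_r\le E/r$. For $r\ge2$, we have $\hat x_r=W_r(\hat x_{r-1}+d_r+e_r)$, where $d_r=\alpha(v_{r-1}-\hat x_{r-1})$. With $r_0=\lceil t/2\rceil$,

$$
\hat x_{i,t}-m_t=\sum_j\Pi_{ij}(t,r_0+1)\hat x_{j,r_0}+\sum_{r=r_0+1}^t\sum_j\Pi_{ij}(t,r)(d_{j,r}+e_{j,r}).
$$

By (1), the first sum has norm at most $\tau/t$, and the displacements contribute at most $\alpha\tau$. The errors are orthogonal and have second moments at most $2E/t$. Their contribution therefore has second moment at most $\nu E/t$. $\square$

### D. Proof of Lemma 4

The oracle responds to a gradient error only through the seminorm

$$
|g|_X=\max_{v,v'\in X}\langle g,v-v'\rangle\le2\|g\|.
$$

Indeed, optimality of $v_{i,t}$ gives $\rho_{i,t}\le|s_{i,t}-\nabla f_t(m_t)|_X$. We use Lemma 2 with $N=\mathbb E|\cdot|_X$.

*Step 1: values control gradients.* This is the classical Landau–Kolmogorov argument. Suppose two losses $f,\tilde f$ differ by at most $\eta$ on $X$. For $x,v\in X$ and $\theta\in(0,1]$, the first-order Taylor remainder of either loss between $x$ and $x+\theta(v-x)$ lies in $[0,2\theta^2]$. Hence

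$$
|\langle\nabla f(x)-\nabla\tilde f(x),v-x\rangle|\le2\eta/\theta+2\theta.
$$

For $\eta\le1$, optimizing over $\theta$ gives the bound $4\sqrt\eta$. For $\eta>1$, the same bound follows from the gradient norms. Thus $|\nabla f(x)-\nabla\tilde f(x)|_X\le8\sqrt\eta$. Together with (7), this gives, for $r\le t$,

$$
N\big(\nabla f_{j,t}(m_t)-\nabla f_{j,r}(m_r)\big)\le8\Big(\sum_{l=r}^{t-1}h_l\Big)^{1/2}+4\alpha(t-r)+2\Big(\frac1n\sum_{l=r+1}^t\epsilon_l\Big)^{1/2}.\tag{17}
$$

*Step 2: epochs.* Let $\ell=nQ$, so that $\tau^2/\ell=\mu^2\ell=\Lambda$. The first epoch starts in round 1. After an epoch starts in round $r$, the next starts at the first $t>r$ with $t-r=\ell$ or $\sum_{l=r}^{t-1}h_l>\ell H/T$. Each condition occurs at most $T/\ell$ times, so there are at most $2T/\ell$ changes of epoch.

For $t$ in the epoch that starts in round $r$, define

$$
u_{j,t}=\nabla f_{j,r}(m_r),\qquad w_{j,t}=g_{j,t}-u_{j,t}.
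$$

Then

$$
s_{i,t}-\nabla f_t(m_t)=\big[(\mathcal Tu)_{i,t}-\bar u_t\big]+(\mathcal Tw)_{i,t}+\big[\bar u_t-\nabla f_t(m_t)\big].\tag{18}
$$

*Step 3: the piecewise constant part.* The first increment of $u$ has seminorm at most $2$, and the others are bounded by (17). By (6) and the Cauchy–Schwarz inequality,

$$
\frac1n\sum_{t,i}N\big((\mathcal Tu)_{i,t}-\bar u_t\big)\lesssim\tau\Big(1+\alpha T+\sqrt{T(H+E)/\ell}\Big)=\tau+\tau\alpha T+\sqrt{\Lambda T(H+E)}.\tag{19}
$$

*Step 4: the remainder.* The last $\ell$ or fewer resolutions up to round $t$ sum to at most $2\ell E/t$. This is immediate for $t\le2\ell$, and otherwise follows from $\epsilon_r\le E/r$. Put

$$
b_t=\tau/t+\alpha\tau+\sqrt{\nu E/t}+\sqrt{\ell H/T}.
$$

By (17), $N(\nabla f_{j,t}(m_t)-u_{j,t})\lesssim b_t$. This also bounds the last term of (18).

Lemma 3 and Definition 1 give $N(g_{j,t}-\nabla f_{j,t}(m_t))\lesssim b_t$. Hence $N(w_{j,t})\lesssim b_t$. In addition, $N(w_{j,t})\lesssim1+\sqrt E$ in every round. For $t\ge\Lambda$, (5) now bounds the seminorms of the last two terms of (18) by a constant times

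$$
\mu b_t+\frac\Lambda t(1+\sqrt E)\lesssim\Lambda\alpha+\sqrt{\frac{\Lambda(1+E/\zeta)}t}+\sqrt{\frac{\Lambda H}T}.
$$

Sum this over $\Lambda\le t\le T$ and add (19). The rounds $t<\Lambda$ contribute at most $2\Lambda$, because $\rho_{i,t}\le2$. Since $\tau\le\Lambda\le\sqrt{\Lambda T}$, the lemma follows. $\square$
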